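# The Complexity of the Multi-Asset Mean-Variance Frontier With Liabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedding technique reduces a dynamic mean-variance (MV) problem to a family of standard control problems. For asset-liability problems with an insolvency rule these are not convex, and grid methods take time exponential in the number $d$ of risky assets. We study how much of this cost is unavoidable. We assume returns that are independent over time, no short sales, no transaction costs, and solvency tests at the rebalancing dates. For a fixed horizon and fixed bounds on leverage, total withdrawals and return moments, we compute the upper left convex hull of the MV frontier to accuracy $\varepsilon$ at cost $(d+1)^{O(1/\varepsilon)}$, times a polynomial in the number of dates. Under the Exponential Time Hypothesis, the exponent $1/\varepsilon$ is optimal up to logarithmic factors, already in a Black-Scholes market with two periods, no borrowing and one fully funded withdrawal. In that setting, accuracy of order $1/d$ is NP-hard. In contrast, for Black-Scholes markets with bounded coefficients and $M$ equally spaced dates, accuracy $O(M^{-1/4})$ is attainable in polynomial time.

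**Keywords:** mean-variance, embedding, asset-liability, insolvency, curse of dimensionality, approximation scheme, NP-hardness

**AMS Classification:** 91G60, 93E20, 68Q17, 65Y20

## 1 Introduction

This paper determines, up to logarithmic factors in the exponent and under a standard complexity hypothesis, how the cost of approximating an MV asset-liability frontier depends on the number of risky assets.

### 1.1 Motivation

An endowment or a retiree must meet fixed cash outflows from a portfolio that is rebalanced at given dates. Leverage is limited, and trading ends if the fund becomes insolvent. Dang, Forsyth and Li [8] compute the pre-commitment MV frontier of this problem with one risky asset. They also prove that limit points of the post-processed, discretely sampled embedded solutions lie on the frontier.

They record two obstacles to going further. Local optimization at a rebalancing date often stops at a non-global minimum, so they search the control set exhaustively [8, Remark 4.2]. With $d$ diffusive assets and mesh size $h$, their method costs $O(h^{-d-2})$ for each embedding parameter [8, Section 5]. It is natural to ask whether these obstacles belong to the method or to the problem.

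Without transaction costs, wealth is a sufficient state variable at the rebalancing dates. This familiar reduction does not settle the matter, because each state still carries a nonconvex optimization over $d$ portfolio weights.

### 1.2 Background

#### 1.2.1 Numerical approaches

The embedding technique is due to Li and Ng [14] and Zhou and Li [20]. Zhang and Dang [19] combine it with monotone numerical integration and prove convergence for one risky index. Neural network methods, such as [18], can be run with many assets, but they leave a nonconvex training problem to be solved.

For static optimization over a simplex, coarse grids give polynomial-time approximation schemes; see Bomze and de Klerk [6] and Barman [4]. The underlying sampling argument is Maurey's [16]. We use it in Section 3, together with a semiconcavity estimate that survives the insolvency rule.

#### 1.2.2 Hardness results

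Hardness is known for Markowitz problems with cardinality constraints [5], for MV optimization in general Markov decision processes [15], and for solvency problems in such processes [7]. Those models contain explicit combinatorial choices. Exact stochastic programming can also be hard because integration is hard [9].

Neither source of difficulty is present in our lower bound. Returns are lognormal, the control set is a simplex, and the value of a given strategy can be estimated to the required accuracy by polynomially many simulations. Our reduction passes through the angle between two polyhedral cones. Barbarino, Gillis and Sossa [3] prove that exact problems of this kind are NP-hard. We need a version with a constant gap, which we derive from constraint satisfaction [1, 2, 17].

### 1.3 Contributions of this paper

The model is specified in Section 2. Our results are as follows.

- Under the moment conditions of Assumption 2.1, strategies that hold at most $k$ risky assets at a time solve every embedded problem to within $O(1/k)$. The constant does not depend on $d$, the number of dates or the embedding parameter. This yields an approximation scheme for the scalarization optimal frontier with exponent $O(1/\varepsilon)$ (Theorems 3.1 and 3.2).

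- Our main result is that this exponent is optimal up to logarithmic factors under the Exponential Time Hypothesis (ETH), and that accuracy of order $1/d$ is NP-hard (Theorem 4.2). The instances are two-period, long-only Black-Scholes problems in which only the covariance matrix varies. Without their single withdrawal they would be convex.

- In Black-Scholes markets with bounded coefficients, the obstruction disappears when there are at least $\varepsilon^{-4}$ rebalancing dates. A list of $O(\varepsilon^{-2})$ easily computed portfolios then gives accuracy $O(\varepsilon)$ in polynomial time (Theorem 5.1).

Section 2 formulates the problem. Sections 3, 4 and 5 prove the three results in turn, and Section 6 concludes.

## 2 The multi-asset problem and its embedding

### 2.1 Wealth dynamics

All amounts are discounted at the risk-free rate. The event times are $t_n=n\Delta$, where $\Delta=T/M$. Let $X_n\in\mathbf R^d$ be the vector of returns of the discounted prices over $(t_{n-1},t_n]$, and let $a_n\ge0$ be the withdrawal at $t_n$. For a leverage bound $q>0$, the set of portfolio weights is
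$$\mathcal Z=\{p\in\mathbf R^d:\ p\ge0,\ |p|_1\le q\}.$$
A strategy chooses $p_n\in\mathcal Z$ as a measurable function of $X_1,\dots,X_{n-1}$. Wealth starts from $W_0=1$ and satisfies
$$W_n=F_n(W_{n-1},p_n),\qquad F_n(w,p)=w+w^+\,p\cdot X_n-a_n. \tag{2.1}$$
The positive part $w^+$ expresses the insolvency rule.

**Remark 2.1.** If $q\le1$, insolvency cannot begin between event times, and (2.1) is the $d$-asset form of the model in [8]. If $q>1$, we test solvency at event times only, as in [19], whereas [8] tests it continuously.

**Assumption 2.1.** *The vectors $X_1,\dots,X_M$ are independent. For some $\Lambda$ we have $\sum_n a_n\le\Lambda$ and, for all $i$ and $n$,*
$$|E X_n^i|\le\Lambda\Delta,\qquad E(X_n^i)^2\le\Lambda\Delta,\qquad E(X_n^i)^4\le\Lambda\Delta .$$

The assumption covers jump diffusions with bounded parameters and lognormal jump sizes, with any dependence between the assets. By a *Black-Scholes market* we mean the case in which the vectors $(\log(1+X_n^i))_i$ are independent and Gaussian, with means $(\eta_i-\Sigma_{ii}/2)\Delta$ and covariance matrix $\Sigma\Delta$.

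In Sections 2 and 3, $C$ denotes a constant depending only on $q,\Lambda,T$. Put
$$\kappa=1+(2q+q^2)\Lambda\Delta,\qquad K=e^{(2q+q^2)\Lambda T}\ge\kappa^M .$$
The Minkowski and Cauchy-Schwarz inequalities give
$$E(1+p\cdot X_n)^2\le\kappa,\qquad E(1+p\cdot X_n)^4\le1+C\Delta,\qquad p\in\mathcal Z. \tag{2.2}$$

**Lemma 2.1.** *Let Assumption 2.1 hold, and let the random triple $(w,w',p)$, with $p\in\mathcal Z$, be independent of $X_n$. Then*
$$\|F_n(w,p)-F_n(w',p)\|_2\le\kappa^{1/2}\|w-w'\|_2,\qquad \|F_n(w,p)\|_4\le(1+C\Delta)\|w\|_4+a_n .$$
*Every strategy satisfies $\|W_n\|_2\le B:=\sqrt K(1+\Lambda)$ and $E(W_n^+)^2\le\kappa^n$.*

*Proof.* Write $w^+-w'^+=\vartheta(w-w')$ with $\vartheta\in[0,1]$. Then
$$F_n(w,p)-F_n(w',p)=(w-w')(1+\vartheta p\cdot X_n),$$
and $\vartheta p\in\mathcal Z$. The first estimate follows from (2.2). Taking $w'=0$ gives the second estimate and the bound $B$. Finally, $F_n(w,p)^+\le w^+|1+p\cdot X_n|$. □

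### 2.2 Embedding and approximate frontiers

Let $\mathcal E=E[W_M]$ and $\mathcal V=Var[W_M]$. For $\mu>0$, define
$$J(\mu)=\inf(\mu\mathcal V-\mathcal E),$$
where the infimum is over all strategies. As in [8], we are concerned with the scalarization optimal points, that is, with the upper left convex hull of the achievable pairs $(\mathcal V,\mathcal E)$. The function $J$ determines this hull.

**Definition 2.1.** *An **$\varepsilon$-frontier** is a finite list of strategies whose MV points $(\mathcal V_j,\mathcal E_j)$ satisfy*
$$\min_j(\mu\mathcal V_j-\mathcal E_j)\le J(\mu)+(1+\mu)\varepsilon\qquad\text{for all }\mu>0,$$
*together with estimates of these points that are accurate to $\varepsilon$ in each coordinate.*

In particular, an $\varepsilon$-frontier determines $J(\mu)$ to within $2(1+\mu)\varepsilon$.

We write $c=\gamma/2$, where $\gamma$ is the embedding parameter of [8]. The embedding rests on the identity
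$$\mu E(W_M-c)^2-c+\frac1{4\mu}=\mu\mathcal V-\mathcal E+\mu\Big(c-\mathcal E-\frac1{2\mu}\Big)^2. \tag{2.3}$$
For $\mathcal A\subseteq\mathcal Z$, let $v^{\mathcal A}(c)$ be the infimum of $E(W_M-c)^2$ over strategies with values in $\mathcal A$, and let $v=v^{\mathcal Z}$. By dynamic programming, $v(c)=V_0(1)$, where
$$V_M(w)=(w-c)^2,\qquad V_{n-1}(w)=\min_{p\in\mathcal Z}E\,V_n(F_n(w,p)).$$
Each $V_n$ is continuous and has at most quadratic growth.

## 3 An approximation scheme with polynomial dependence on the number of assets

### 3.1 Preliminaries

The value functions need not be convex, and they can have a kink at zero wealth. We first show that such a kink is always concave.

**Lemma 3.1.** *Under Assumption 2.1, $w\mapsto V_n(w)-\kappa^{M-n}w^2$ is concave for every $n$ and $c$.*

*Proof.* The claim holds for $n=M$. Suppose that $V_n(w)-Lw^2$ is concave, with $L>0$. By (2.2), the function
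$$g_p(w)=E\,V_n\big(w(1+p\cdot X_n)-a_n\big)-L\kappa w^2$$
is concave on $\mathbf R$ for each $p\in\mathcal Z$.

The function $g(w)=V_{n-1}(w)-L\kappa w^2$ equals $\min_p g_p$ on $[0,\infty)$ and equals $g_0$ on $(-\infty,0]$. It is therefore concave on both half-lines. Since $g\le g_0$ with equality on $(-\infty,0]$,
$$g'(0+)\le g_0'(0+)\le g_0'(0-)=g'(0-).$$
Hence $g$ is concave on $\mathbf R$. □

### 3.2 Sparse strategies

Let $\mathcal Z_k=\mathcal Z\cap(q/k)\mathbf Z^d$. This set has at most $(d+1)^k$ elements, each with at most $k$ nonzero entries.

**Theorem 3.1.** *Under Assumption 2.1, for all $k\ge1$ and $c\in\mathbf R$,*
$$0\le v^{\mathcal Z_k}(c)-v(c)\le q^2\Lambda TK/k .$$

*Proof.* Fix $n$ and $w$, and let $p$ attain $V_{n-1}(w)$. Draw $k$ independent vectors, each equal to $qe_i$ with probability $p_i/q$ and to $0$ with the remaining probability. Their average $\hat p$ lies in $\mathcal Z_k$ and has mean $p$. Moreover,
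$$E\big((\hat p-p)\cdot X_n\big)^2\le\frac qk\sum_ip_iE(X_n^i)^2\le\frac{q^2\Lambda\Delta}k .$$
Condition on $X_n$, and apply Jensen's inequality to the concave function of Lemma 3.1. This gives
$$E\,V_n(F_n(w,\hat p))\le V_{n-1}(w)+\kappa^{M-n}(w^+)^2q^2\Lambda\Delta/k .$$
The same bound holds for the element of $\mathcal Z_k$ that minimizes $E\,V_n(F_n(w,\cdot))$. Use this element as a feedback control, and sum over $n$ with $E(W_{n-1}^+)^2\le\kappa^{n-1}$. □

### 3.3 Computing the frontier

Let $0<\varepsilon<1/2$, $h=1/\lceil M/\varepsilon\rceil$ and $\mathcal G=h\mathbf Z\cap[-1/h,1/h]$. Among the points of $\mathcal G$ between $0$ and $w$, let $\Pi(w)$ be the one closest to $w$. Then
$$|\Pi(w)|\le|w|,\qquad|\Pi(w)-w|\le h(1+w^2). \tag{3.1}$$
With any strategy we associate the rounded wealth $\tilde W_0=1$, $\tilde W_n=\Pi(F_n(\tilde W_{n-1},p_n))$. A feedback rule based on $\tilde W$ is itself a strategy. We sample the targets $c$ from $\Gamma=\varepsilon\mathbf Z\cap[-B-1,B+1/\varepsilon]$.

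**Algorithm 3.1** (frontier from a finite set $\mathcal A\subseteq\mathcal Z$).

1. For each $c\in\Gamma$, minimize $E(\tilde W_M-c)^2$ by backward recursion on $\mathcal G$. Search $\mathcal A$ exhaustively, and replace expectations by sample means, with fresh samples for each period.
2. Estimate the mean and variance of $\tilde W_M$ under each resulting feedback rule by simulation.
3. Return the rules whose estimates are vertices of the upper left convex hull, as in [8].

**Lemma 3.2.** *Let Assumption 2.1 hold, and suppose that $v^{\mathcal A}(c)\le v(c)+C(1+|c|)\varepsilon$ for all $c$. Then, with probability at least $1-\varepsilon$, Algorithm 3.1 returns an $O(\varepsilon)$-frontier. It uses $|\mathcal A|\cdot\mathrm{poly}(d,M,1/\varepsilon,\log|\mathcal A|)$ samples and arithmetic operations.*

*Proof.* By Lemma 2.1 and (3.1), every strategy satisfies $\|F_n(\tilde W_{n-1},p_n)\|_4\le C$, and hence
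$$\|W_n-\tilde W_n\|_2\le\kappa^{1/2}\|W_{n-1}-\tilde W_{n-1}\|_2+Ch. \tag{3.2}$$
Thus $\|W_M-\tilde W_M\|_2\le C\varepsilon$. Rounding therefore changes the mean and variance by at most $C\varepsilon$, and the embedded objective by at most $C(1+|c|)\varepsilon$.

The functions averaged in step 1 take values in $[0,(1/h+|c|)^2]$ and are independent of the current samples. By Hoeffding's inequality and a union bound, $\mathrm{poly}(M,1/\varepsilon)\log(2|\mathcal A|)$ samples per period make all sample means accurate to $\varepsilon/M$, with probability at least $1-\varepsilon/2$. Step 2 is accurate to $\varepsilon$ in the same way.

On these events, backward induction shows that each computed rule is $2\varepsilon$-optimal for its rounded problem. Consequently, the rule computed for $c$ satisfies
$$E(W_M-c)^2\le v(c)+C(1+|c|)\varepsilon .$$
Let $(\mathcal V_c,\mathcal E_c)$ be its MV point.

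Suppose first that $\mu\ge\varepsilon$. Given any achievable $(\mathcal V,\mathcal E)$, choose $c\in\Gamma$ within $\varepsilon$ of $\mathcal E+1/(2\mu)$. Then $\mu(1+|c|)\le C(1+\mu)$. Applying (2.3) to both strategies gives
$$\mu\mathcal V_c-\mathcal E_c\le\mu\mathcal V-\mathcal E+C(1+\mu)\varepsilon .$$
For $\mu<\varepsilon$, use the rule selected for $\mu=\varepsilon$ and the bound $0\le\mathcal V\le B^2$. Finally, step 3 preserves the minimum of every estimated scalarization. □

**Theorem 3.2.** *Let Assumption 2.1 hold, and let $0<\varepsilon<1/2$.*

1. *An $\varepsilon$-frontier can be computed, with probability at least $1-\varepsilon$, from $M^{O(1)}(d+1)^{C/\varepsilon}$ samples of the returns and arithmetic operations.*
2. *In a Black-Scholes market with rational data, it can be computed deterministically in time $(dM/\varepsilon)^{C/\varepsilon}$ times a polynomial in the input length.*

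*Proof.* For part 1, take $\mathcal A=\mathcal Z_k$ with $k=\lceil1/\varepsilon\rceil$. Apply Theorem 3.1 and Lemma 3.2, and rescale $\varepsilon$.

For part 2, let $p\in\mathcal Z_k$. Then $p\cdot X_n$ is a function of at most $k$ independent standard normal variables, which can be recovered from $X_n$. Round each of them, using a partition of $\mathbf R$ into $\mathrm{poly}(k/h)$ equally likely intervals. This gives a rational approximation of $p\cdot X_n$ with $L^4$ error at most $h$ and with $(k/h)^{O(k)}$ equally likely outcomes.

Use this approximation in the recursion for $\tilde W$. It adds at most $h\|\tilde W_{n-1}\|_4$ to each one-step estimate. Since $Mh\le1$, the moment bound and (3.2) remain valid. All expectations in the algorithm are now finite sums, which we evaluate exactly. □

## 4 A hard MV asset-liability example

We now show that the exponent in Theorem 3.2 cannot be substantially reduced under ETH. A concave kink in a cost function rewards some fair gambles, an idea that goes back to Friedman and Savage [10]. We construct a market with two sectors in which specific risk is rewarded only if it is sufficiently correlated across the sectors. Finding two such correlated long-only baskets is a hard combinatorial problem.

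In this section, $C$ and the constants in $O(\cdot)$ do not depend on $d$ or on the vectors $u_i$ introduced below.

### 4.1 Underlying processes

Take $T=M=2$, $q=1$, $a_1=a\in(0,1)$ and $a_2=0$. Let $\sigma=1/4$. We shall choose $a$, $\mu$ and the constants
$$\sigma_0\in(0,1/100],\qquad \eta\in(0,\sigma_0],\qquad \delta\in(0,1/30].$$
For independent standard normal variables $G_0,G$, define
$$L=e^{\sigma_0G_0-\sigma_0^2/2},\qquad Y_\pm=Le^{\pm\sigma G-\sigma^2/2}.$$

Asset $i$ has a sector $\tau_i\in\{+,-\}$ and a vector $u_i$ of specific loadings. In each period its gross return is
$$1+X^i=e^\eta\,Y_{\tau_i}Z_i,\qquad Z_i=\exp\big(\delta\langle u_i,\xi\rangle-\delta^2|u_i|^2/2\big), \tag{4.1}$$
where $\xi$ is an independent standard Gaussian vector. Each sector contains an *index asset*, for which $u_i=0$. This is a Black-Scholes market with common excess drift $\eta$ and covariance matrix
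$$\Sigma_{ii'}=\sigma_0^2+\sigma^2\tau_i\tau_{i'}+\delta^2\langle u_i,u_{i'}\rangle. \tag{4.2}$$
It is free of arbitrage, since the common factor can be assigned the market price of risk $\eta/\sigma_0\le1$.

Put $y_0=e^{-\sigma^2/2}$, and define
$$Y=\tfrac12(Y_++Y_-)=Ly_0\cosh\sigma G,\qquad D=\tfrac12(Y_+-Y_-)=Ly_0\sinh\sigma G .$$
Then $EY=1$, and $(Y,D)$ has the same law as $(Y,-D)$. Direct calculation gives
$$s^2:=Var\,Y=e^{\sigma_0^2}\cosh\sigma^2-1<\tfrac1{400},\qquad \tfrac1{16}\le ED^2=e^{\sigma_0^2}\sinh\sigma^2\le\tfrac1{15}. \tag{4.3}$$

Let $m=e^\eta-1$ and $\theta=m/\mu$, and set
$$f(w,b)=\min_{0\le x\le w^+}\big\{(w+mx-b)^2+(1+m)^2s^2x^2-\theta x\big\}.$$

**Lemma 4.1.** *Among strategies with first portfolio $p$, the infimum of $\mu\mathcal V-\mathcal E$ equals*
$$\mu\min_{0\le b\le4}\Phi(p,b)-(1-a),\qquad\text{where}\quad\Phi(p,b)=Ef(W_1,b)-\theta|p|_1 .$$

*Proof.* Let $x\in[0,W_1^+]$ be the total risky amount in the second period. Then
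$$\mathcal E=1-a+\mu\theta(|p|_1+Ex)\in[0,4],\qquad \mathcal V=\min_{0\le b\le4}E(W_2-b)^2.$$
Given the first period, $W_2$ has mean $W_1+mx$. Let $t$ be the difference between the amounts held in the two sectors. Averaging over $\xi$ shows that the conditional variance of $W_2$ is at least $(1+m)^2(s^2x^2+t^2ED^2)$. Its least value, $(1+m)^2s^2x^2$, is attained by dividing $x$ equally between the index assets. Minimizing over $x$ for fixed $b$ gives the formula. □

For the first portfolio $p$, define
$$z_\pm=\sum_{\tau_i=\pm}p_i,\qquad N_\pm=\sum_{\tau_i=\pm}p_i(Z_i-1),\qquad y=1-a-z_+-z_- .$$
For $\alpha\in[0,\infty)^2$, let
$$\Psi(\alpha;y,b)=Ef\big(y+(1+m)(\alpha_+Y_++\alpha_-Y_-),\,b\big).$$
Then
$$\Phi(p,b)=E\Psi(z+N;y,b)-\theta(z_++z_-). \tag{4.4}$$
If only index assets are held, this reduces to
$$\bar\Phi(z,b)=\Psi(z;y,b)-\theta(z_++z_-),$$
which is defined on the compact set $\mathcal K=\{z\ge0:z_++z_-\le1\}\times[0,4]$.

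We regard $(m,a,\theta)$ as parameters of these functions, and we also allow $m=0$. Writing $x=\pi w^+$ with $\pi\in[0,1]$ shows that $f$ is jointly continuous in all variables and parameters. It also shows that, for bounded $b$ and bounded parameters,
$$|f(w,b)-f(w',b)|\le C(1+|w|+|w'|)|w-w'|. \tag{4.5}$$
Hence $\bar\Phi$ is jointly continuous.

Since $\sigma_0>0$, the vector $(\log Y_+,\log Y_-)$ has a Gaussian density. As a function of $\log\alpha$, $\Psi$ is a convolution with a Gaussian kernel. It is therefore smooth in $\alpha\in(0,\infty)^2$, and its $\alpha$-derivatives are jointly continuous in all variables and parameters.

### 4.2 The market of index assets

We must locate the global minimum of $\bar\Phi$ and prescribe the Hessian of $\Psi$ there. The first step bounds the reward for favouring one sector.

**Lemma 4.2.** *For all $a>0$ and $t\in\mathbf R$,*
$$0\le E(Y-a+tD)^+-E(Y-a)^+\le2t^2 .$$

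*Proof.* By conditioning on $L$, homogeneity and $EL=1$, it suffices to treat $L=1$. By symmetry, the difference equals
$$\tfrac12E\big(|tD|-|Y-a|\big)^+\ge0.$$
If $|t|\ge1/2$, this is at most $t^2E|D|\le t^2$.

Let $|t|<1/2$. Since $Y\ge y_0$, replacing $a<y_0$ by $y_0$ only increases the expression. We may therefore write $a=y_0\cosh r_0$ with $r_0\ge0$. For $r=\sigma|G|$,
$$|\cosh r-\cosh r_0|=(\sinh r+\sinh r_0)\tanh(|r-r_0|/2).$$
The integrand thus vanishes unless $\tanh(|r-r_0|/2)<|t|$. This forces $|r-r_0|\le3|t|$, so $|G|$ lies in an interval of length at most $6|t|/\sigma$.

The standard normal density $\phi$ satisfies $|\phi'|\le1/4$, and hence
$$2\phi(g)\,y_0\sinh\sigma g=\phi(g-\sigma)-\phi(g+\sigma)\le\sigma/2 .$$
The difference is therefore at most $\tfrac12|t|\cdot(6|t|/\sigma)\cdot(\sigma/2)\le2t^2$. □

**Lemma 4.3.** *There exist a rational $\sigma_0\in(0,1/100]$, a number $a_0\in(0,1)$ and $\beta>0$ such that the following hold for $(m,a,\theta)=(0,a_0,1/100)$.*

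1. *The unique minimizer of $\bar\Phi$ on $\mathcal K$ is $z^*=(\frac12,\frac12)$, $b^*=1-a_0$.*
2. *The Hessian of $\Psi(\,\cdot\,;-a_0,b^*)$ at $z^*$ is*
$$H^*=\beta\begin{pmatrix}9/14&-1\\-1&9/14\end{pmatrix}.$$

*Proof.* Fix $m=0$ and $\theta=1/100$. For now, let $\sigma_0$ and $a$ be arbitrary in their ranges. We have $f(w,b)=(w-b)^2+\psi(w)$, where
$$\psi(w)=\min_{0\le x\le w^+}(s^2x^2-\theta x)=\chi(w)-\theta w^+ .$$
Here $\chi$ is the $C^1$ function that vanishes for $w\le0$ and has $\chi''=2s^2\mathbf 1_{(0,\theta/(2s^2))}$. The function $\psi$ is $\theta$-Lipschitz.

*The minimizer.* Put $x=z_++z_-$ and $t=z_+-z_-$, so that $|t|\le x\le1$. Then
$$\bar\Phi=(b-1+a)^2+s^2x^2+t^2ED^2-\theta x+E\psi\big(1-a+x(Y-1)+tD\big).$$
A minimizer must have $b=1-a$. Raising $x<1$ to $1$, with $t$ fixed, changes $\bar\Phi$ by at most $(1-x)(2s^2-\theta+\theta s)$. This is negative by (4.3), so a minimizer has $x=1$.

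By symmetry and $0\le\chi''\le2s^2$,
$$0\le E\chi(Y-a+tD)-E\chi(Y-a)\le s^2t^2ED^2.$$
Together with Lemma 4.2, this gives, at $x=1$,
$$\frac{t^2}{25}\le\Big(\frac1{16}-2\theta\Big)t^2\le\bar\Phi|_t-\bar\Phi|_{t=0}\le t^2. \tag{4.6}$$
This proves part 1 for every $\sigma_0$ and $a$.

*The Hessian.* Fix $y=-a$ and $b=1-a$. In the coordinates $x=\alpha_++\alpha_-$, $t=\alpha_+-\alpha_-$, we have $\Psi=Ef(xY+tD-a,b)$. At $(x,t)=(1,0)$, symmetry gives $\Psi_{xt}=0$, and (4.6) gives $2/25\le\Psi_{tt}\le2$. If $p_Y$ denotes the density of $Y$, then
$$\Psi_{xx}=E\big[(2+\chi''(Y-a))Y^2\big]-\theta a^2p_Y(a).$$
The expectation on the right lies in $[2,3]$.

Consider the continuous function $R(a)=23\Psi_{xx}+5\Psi_{tt}$. For fixed $\sigma_0$, the density of $\log Y$ is bounded. Hence $a^2p_Y(a)\to0$ as $a\to0$, and $R(a)>0$ for small $a$.

As $\sigma_0\to0$, $Y$ converges in law to $y_0\cosh\sigma G$. For small $h$, this limit gives the interval $(y_0-h,y_0+h)\subset(\frac12,1)$ a probability of order $\sqrt h$. By choosing first $h$ and then a rational $\sigma_0$ small enough, we can make $p_Y$ as large as we wish at some point of this interval. Then $R<0$ at that point. For this $\sigma_0$, the function $R$ has a zero $a_0\in(0,1)$.

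In the coordinates $\alpha$, the diagonal entries of the Hessian are $\Psi_{xx}+\Psi_{tt}$ and the off-diagonal entries are $\Psi_{xx}-\Psi_{tt}$. The equation $R(a_0)=0$ gives part 2 with $\beta=\frac{28}{23}\Psi_{tt}$. □

We fix this $\sigma_0$ and pass to a strictly positive drift.

**Lemma 4.4.** *There exist rationals $a\in(0,1)$, $\eta\in(0,\sigma_0]$, $\mu>0$, and a number $\rho>0$, with the following property. Let $\varphi=\min_{\mathcal K}\bar\Phi$. If $\bar\Phi(z,b)\le\varphi+\rho$, then $z_\pm\ge1/4$, and the Hessian of $\Psi(\,\cdot\,;y,b)$ at $z$ differs from $H^*$ by at most $\beta/400$ in each entry.*

*Proof.* By joint continuity, both conclusions hold on a relatively open neighbourhood $\mathcal U$ of $(z^*,b^*)$, for all parameters near $(0,a_0,1/100)$. At those reference parameters, Lemma 4.3 and compactness show that $\bar\Phi$ exceeds its minimum by at least some $3\rho>0$ outside $\mathcal U$. For sufficiently close parameters, $\bar\Phi$ changes uniformly by less than $\rho$. Every point with $\bar\Phi\le\varphi+\rho$ then lies in $\mathcal U$.

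It remains to choose a small rational $\eta$, a rational $\mu$ with $(e^\eta-1)/\mu$ near $1/100$, and a rational $a$ near $a_0$. □

These constants are fixed from now on.

### 4.3 The effect of specific risk

For a portfolio $p$, define
$$U_\pm=\sum_{\tau_i=\pm}p_iu_i,\qquad S(p)=|U_+|^2+|U_-|^2,\qquad Q(p)=\tfrac9{14}S(p)-2\langle U_+,U_-\rangle .$$
In the next lemma the error is proportional to $S(p)$. This is what allows $\delta$ to be independent of the number of assets.

**Lemma 4.5.** *There is a rational $\delta\in(0,1/30]$ with the following property. Suppose that*
$$|u_i|^2\le18,\qquad\sum_{i,i'}p_ip_{i'}|\langle u_i,u_{i'}\rangle|\le32S(p)\qquad\text{for all }i\text{ and }p\in\mathcal Z. \tag{4.7}$$
*Then, for all $p\in\mathcal Z$ and $b\in[0,4]$:*

1. *if $\bar\Phi(z,b)>\varphi+\rho$, then $\Phi(p,b)>\varphi$;*
2. *if $\bar\Phi(z,b)\le\varphi+\rho$, then*
$$\Big|\Phi(p,b)-\bar\Phi(z,b)-\frac{\beta\delta^2}2Q(p)\Big|\le\frac{\beta\delta^2}2\cdot\frac{S(p)}{100}.$$

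*Proof.* Write $S=S(p)\le18$. We have $EN=0$. By (4.7), for sectors $\tau,\tau'$,
$$E[N_\tau N_{\tau'}]=\sum_{\tau_i=\tau,\ \tau_{i'}=\tau'}p_ip_{i'}\big(e^{\delta^2\langle u_i,u_{i'}\rangle}-1\big)=\delta^2\langle U_\tau,U_{\tau'}\rangle+O(\delta^4S). \tag{4.8}$$
From (4.4), (4.5) and (4.8) we obtain $|\Phi(p,b)-\bar\Phi(z,b)|\le C\delta$. This proves part 1 for small $\delta$.

For part 2, note that
$$|\nabla_\xi N_\tau|^2=\delta^2\sum_{\tau_i=\tau_{i'}=\tau}p_ip_{i'}\langle u_i,u_{i'}\rangle Z_iZ_{i'}.$$
By Minkowski's inequality and (4.7), this has $L^2$ norm at most $C\delta^2S$. The Gaussian Poincaré inequality, applied to $N_\tau^2$, gives
$$EN_\tau^4\le(EN_\tau^2)^2+4E\big[N_\tau^2|\nabla_\xi N_\tau|^2\big]\le C\delta^4S^2+C\delta^2S\,(EN_\tau^4)^{1/2}.$$
Hence $E|N|^4\le C\delta^4S^2$, and so $E|N|^3\le C\delta^3S$.

By Lemma 4.4, $z_\pm\ge1/4$. For every $\alpha\ge0$, the function $\Psi(\alpha;y,b)$ then differs from its second-order Taylor polynomial at $z$ by at most $C|\alpha-z|^3$. For $|\alpha-z|\le1/8$ this follows from smoothness, and for larger distances it follows from quadratic growth.

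Insert $\alpha=z+N\ge0$ and take expectations. The linear term vanishes. By (4.8) and the Hessian bound in Lemma 4.4,
$$\Big|\Phi-\bar\Phi-\frac{\beta\delta^2}2Q\Big|\le\frac{\delta^2}2\cdot\frac\beta{400}(|U_+|+|U_-|)^2+C\delta^3S\le\frac{\beta\delta^2}2\cdot\frac S{200}+C\delta^3S .$$
Part 2 follows for small $\delta$. □

### 4.4 Encoding a constraint satisfaction problem

A *binary constraint system* consists of variables over an alphabet of size $n\ge2$ and of $\ell$ constraints. Each constraint lists the allowed pairs of values of two distinct variables. The *gap problem* is to distinguish two cases:

- **Yes:** some assignment satisfies all the constraints.
- **No:** every assignment satisfies at most half of them.

We may assume that every constraint allows at least one pair, and that every variable $\nu$ occurs in $\deg\nu\ge1$ constraints.

Let $I$ be the set of triples $i=(j,\lambda,\lambda')$ such that constraint $j$, on variables $(\nu,\nu')$, allows the pair $(\lambda,\lambda')$. Using orthonormal vectors $e_{\nu,\lambda}$, and the standard basis $e_j$ of $\mathbf R^\ell$, define
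$$A_i=\frac{e_{\nu,\lambda}}{\sqrt{\deg\nu}}+\frac{e_{\nu',\lambda'}}{\sqrt{\deg\nu'}},\qquad B_i=4e_j-\frac3\ell\mathbf 1 .$$
For each $i\in I$, create an asset in sector $+$ with loading $(A_i,B_i,0)$ and an asset in sector $-$ with loading $(A_i,0,B_i)$. With the two index assets, we have $\ell\le d\le2\ell n^2+2$. The matrix (4.2) is rational and can be computed in polynomial time.

**Lemma 4.6.** *These loadings satisfy (4.7). Moreover:*

1. *In the No case, $Q(p)\ge S(p)/42$ for all $p\in\mathcal Z$.*
2. *In the Yes case, some $p$ with $z_+=z_-=1/4$ has $S(p)=3/(8\ell)$ and $Q(p)=-S(p)/42$.*

*Proof.* For $x\in[0,\infty)^I$, put $A(x)=\sum x_iA_i$ and $B(x)=\sum x_iB_i$. Let $w_j$ be the total weight of the triples of constraint $j$. Write $w=\bar w\mathbf 1+w^\perp$, where $w^\perp$ is orthogonal to $\mathbf 1$. Then $B(x)=\bar w\mathbf 1+4w^\perp$, so
$$|B(x)|^2=\ell\bar w^2+16|w^\perp|^2\ge|w|^2. \tag{4.9}$$
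Let $x^\pm$ be the weights of the non-index assets in the two sectors. Then
$$|U_\pm|^2=|A(x^\pm)|^2+|B(x^\pm)|^2,\qquad\langle U_+,U_-\rangle=\langle A(x^+),A(x^-)\rangle .$$

We have $|A_i|^2\le2$, $\langle A_i,A_{i'}\rangle\ge0$ and $\langle B_i,B_{i'}\rangle=16\cdot\mathbf 1_{j=j'}-15/\ell$. Thus $|u_i|^2\le18$. Within sector $\tau$, the sum in (4.7) is at most
$$|A(x^\tau)|^2+16|w|^2+15\ell\bar w^2\le31|U_\tau|^2.$$
The terms between sectors contribute $2\langle U_+,U_-\rangle\le S$. This proves (4.7).

*The No case.* Write $A(x)=\sum_jw_j\bar A_j$, where $\bar A_j$ is a convex combination of the vectors $A_i$ of constraint $j$. For real numbers $r_j$, the Cauchy-Schwarz inequality gives
$$\Big|\sum_jr_j\bar A_j\Big|^2\le\sum_\nu\frac1{\deg\nu}\Big(\sum_{j\ni\nu}|r_j|\Big)^2\le2\sum_jr_j^2. \tag{4.10}$$

We claim that $|\sum_j\bar A_j|^2\le3\ell/2$. By convexity, we may assume that each $\bar A_j$ corresponds to a single allowed pair. Let $n_{\nu\lambda}$ count the selected pairs that give $\nu$ the value $\lambda$. Then
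$$\Big|\sum_j\bar A_j\Big|^2=\sum_{\nu,\lambda}\frac{n_{\nu\lambda}^2}{\deg\nu}\le\sum_\nu\max_\lambda n_{\nu\lambda}.$$
Give each variable its most frequent value. The last sum counts those of the $2\ell$ entries of the selected pairs that agree with this assignment. At least $\ell/2$ constraints are violated, and each of them has a disagreeing entry. This proves the claim.

Combining the claim with (4.9) and (4.10), we find
$$|A(x)|\le\sqrt{3/2}\,\sqrt\ell\,\bar w+\sqrt2\,|w^\perp|\le\sqrt{13/8}\,|B(x)|.$$
Hence $|A(x^\pm)|^2\le\frac{13}{21}|U_\pm|^2$, and $2\langle U_+,U_-\rangle\le\frac{13}{21}S$. Since $\frac9{14}-\frac{13}{21}=\frac1{42}$, part 1 follows.

*The Yes case.* In each sector, put weight $1/(4\ell)$ on each triple selected by a satisfying assignment. Then $x^+=x^-$, $|A(x^\pm)|^2=1/(8\ell)$ and $|B(x^\pm)|^2=1/(16\ell)$. Thus $S=3/(8\ell)$ and $2\langle U_+,U_-\rangle=\frac23S$, which gives part 2. □

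### 4.5 The lower bound

Recall that ETH [11] states that, for some $\zeta>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{\zeta N})$. We use the following published results.

**Theorem 4.1** (hardness of the gap problem).

1. *([1, 17]) The gap problem is NP-hard for some fixed alphabet.*
2. *(Bafna, Karthik and Minzer [2]) Under ETH, there is a constant $C_1$ such that no algorithm solves the gap problem with $k$ variables, $O(k)$ constraints and alphabet size $n$ in time $n^{k/\log^{C_1}k}$ for all large $k$.*

We can now prove the main result.

**Theorem 4.2.** *There are rational constants $a\in(0,1)$, $\eta>0$, $\mu>0$, $\varepsilon_0>0$ and $C_0$ with the following property. Consider Black-Scholes problems with*
$$T=M=2,\qquad q=1,\qquad a_1=a,\qquad a_2=0,$$
*in which every asset has excess drift $\eta$ and volatility in $[0.25,0.3]$. The input is the rational covariance matrix $\Sigma$ and a tolerance $\varepsilon$.*

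1. *It is NP-hard, under Turing reductions, to compute $J(\mu)$ to within $\varepsilon=\varepsilon_0/d$.*
2. *Under ETH, no deterministic algorithm computes $J(\mu)$ to within $\varepsilon$, for all small $\varepsilon$, in time*
$$(d/\varepsilon)^{\,1/(\varepsilon\log^{C_0}(1/\varepsilon))}$$
*times a polynomial in the input length.*

*Both statements also hold for the task of finding a rational first portfolio of a strategy with $\mu\mathcal V-\mathcal E\le J(\mu)+\varepsilon$.*

*Proof.* Given a constraint system, construct the market of Section 4.4 with the constants of Lemmas 4.3–4.5. By (4.2) and (4.7), its volatilities lie in $[0.25,0.3]$. By Lemma 4.1, the optimal value in the market containing only the two index assets is $J_0=\mu\varphi-(1-a)$. Clearly $J(\mu)\le J_0$.

In the No case, Lemmas 4.5 and 4.6 give $\Phi(p,b)\ge\varphi$ for all $p$ and $b$, because $1/42>1/100$. Hence $J(\mu)=J_0$.

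In the Yes case, let $(z,b)$ minimize $\bar\Phi$. By Lemma 4.4, $z_\pm\ge1/4$. Take the portfolio of Lemma 4.6, and add index assets until its sector totals equal $z$. This changes neither $S$ nor $Q$. Lemma 4.5 gives
$$\Phi(p,b)\le\varphi-\frac{\beta\delta^2}2\Big(\frac1{42}-\frac1{100}\Big)\frac3{8\ell}.$$
Thus there is a rational constant $\varepsilon_0>0$ such that
$$J(\mu)=J_0\ \ \text{(No)},\qquad\qquad J(\mu)\le J_0-5\varepsilon_0/\ell\ \ \text{(Yes)}. \tag{4.11}$$

Approximations of $J(\mu)$ and $J_0$ to within any $\varepsilon\le\varepsilon_0/\ell$ therefore decide the gap problem. Since $\ell\le d$, part 1 follows from Theorem 4.1.

For part 2, take $\ell=O(k)$ and choose $\varepsilon\le\varepsilon_0/\ell$ with $1/\varepsilon=\Theta(k)$. Then $d/\varepsilon\le(kn)^{O(1)}\le n^{O(\log k)}$. An algorithm with the stated running time would decide the gap problem in time $n^{O(k/\log^{C_0-1}k)}$. For $C_0\ge C_1+2$, this contradicts Theorem 4.1.

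Finally, let $p$ be the first portfolio of an $\varepsilon$-optimal strategy, with $\varepsilon\le\varepsilon_0/\ell$. In the Yes case, (4.11) and Lemma 4.1 give $\Phi(p,b)<\varphi$ for some $b\in[0,4]$. Lemma 4.5 then forces $Q(p)<S(p)/100$. In the No case, this inequality fails for every $p$. It can be tested in polynomial time from the rational inner products $\langle u_i,u_{i'}\rangle$, so $p$ decides the gap problem. □

**Remark 4.1.** An $\varepsilon$-frontier determines $J(\mu)$ to within $2(1+\mu)\varepsilon$, so the lower bounds apply to frontiers as well, with adjusted constants. The instances satisfy Assumption 2.1 with an absolute $\Lambda$. Theorem 3.2 therefore solves these same instances deterministically with exponent $O(1/\varepsilon)$.

**Remark 4.2** (the role of the liability). If $a=0$, wealth remains positive. In terms of the amounts invested, the dynamics and constraints are then linear, and $\mu\mathcal V-\mathcal E$ is convex. The withdrawal is thus the only source of nonconvexity. Since $a<W_0$, the investor could meet it without taking any risk.

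## 5 Application to frequent rebalancing

The construction of Section 4 uses features of the return distribution beyond its first two moments. Over a short period, these features have little effect in a Black-Scholes market, and the search over portfolios becomes easy.

Consider such a market with $|\eta_i|\le\Lambda_0$, $\Sigma_{ii}\le\Lambda_0$ and $\sum a_n\le\Lambda_0$. Assumption 2.1 then holds, and constants in this section depend only on $q,\Lambda_0,T$. For $r\in\mathbf R^2$, put
$$H_r(p)=\big(r_1E[p\cdot X_n]+r_2E[(p\cdot X_n)^2]\big)/\Delta .$$
If $r_2\ge0$, minimizing $H_r$ over $\mathcal Z$ is a convex quadratic program of Markowitz type. If $r_2<0$, the minimum is attained at one of the $d+1$ vertices of $\mathcal Z$, that is, at cash or a single stock.

Choose an $\varepsilon^2$-net of the unit circle with $O(\varepsilon^{-2})$ points. For each point $r$ of the net, compute an $\varepsilon^2$-minimizer of $H_r$. This takes polynomial time, and we call the resulting set $\mathcal A_\varepsilon$. Since $|H_r(p)|\le C|r|$, linearity in $r$ gives
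$$\min_{\mathcal A_\varepsilon}H_r\le\min_{\mathcal Z}H_r+C\varepsilon^2|r|\qquad\text{for all }r\in\mathbf R^2. \tag{5.1}$$

**Theorem 5.1.** *In this market, let $0<\varepsilon<1/2$ and $M\ge\varepsilon^{-4}$. Then*
$$v^{\mathcal A_\varepsilon}(c)\le v(c)+C(1+|c|)\varepsilon\qquad\text{for all }c .$$
*Consequently, an $O(\varepsilon)$-frontier can be computed, with probability at least $1-\varepsilon$, from $\mathrm{poly}(d,M,1/\varepsilon)$ samples and arithmetic operations.*

*Proof.* We use Krylov's method of shaking the coefficients [13]. Expanding to fourth order to reach the exponent $1/4$ follows Jakobsen, Picarelli and Reisinger [12].

Let $U_M(w)=(w-c)^2$, and define
$$U_{n-1}(w)=\min_{p\in\mathcal A_\varepsilon,\ |e|\le\varepsilon}E\,U_n\big(w+(w+e)^+p\cdot X_n-a_n\big).$$
Consider two trajectories of this control problem with the same portfolios and with shifts $e_n,e_n'$. Expanding the square shows that their difference $D_n$ satisfies
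$$ED_n^2\le(1+C\Delta)ED_{n-1}^2+C\Delta E(e_n-e_n')^2 .$$
Taking $e'=0$ gives
$$U_0(w)\ge v^{\mathcal A_\varepsilon}(c)-C(1+|c|)\varepsilon\qquad\text{for }|w-1|\le\varepsilon. \tag{5.2}$$
Taking $e'=e$ gives $|U_n(w)-U_n(w')|\le C(1+|c|+|w|+|w'|)|w-w'|$.

Let $\bar U_n$ be the convolution of $U_n$ with a standard even mollifier supported in $[-\varepsilon,\varepsilon]$. Then
$$|\bar U_n^{(j)}(w)|\le C(1+|c|+|w|)\varepsilon^{1-j},\qquad1\le j\le4 .$$
Evaluate the recursion at $w-e$ with shift $e$, and average over $e$ against the mollifier. This yields
$$\bar U_{n-1}(w)\le E\,\bar U_n(F_n(w,p))\qquad\text{for }p\in\mathcal A_\varepsilon. \tag{5.3}$$

For any $p\in\mathcal Z$, the return $p\cdot X_n$ is the sum of a centred Gaussian of variance $O(\Delta)$ and a remainder of $L^6$ norm $O(\Delta)$. Its third moment, and its absolute moments of orders four to six, are therefore $O(\Delta^2)$. Taylor's formula at $w-a_n$ gives
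$$E\,\bar U_n(F_n(w,p))=\bar U_n(w-a_n)+\Delta H_r(p)+O\big((1+|c|)(1+|w|^5)\Delta^2\varepsilon^{-3}\big),$$
where $r=\big(w^+\bar U_n'(w-a_n),\ \tfrac12(w^+)^2\bar U_n''(w-a_n)\big)$.

We have $|r|\le C(1+|c|)(1+|w|^3)/\varepsilon$ and $\Delta\le T\varepsilon^4$. Hence (5.1) and (5.3) imply that, for every $p\in\mathcal Z$,
$$\bar U_{n-1}(w)\le E\,\bar U_n(F_n(w,p))+C(1+|c|)(1+|w|^5)\Delta\varepsilon .$$
The argument of Lemma 2.1 gives $\|W_n\|_6\le C$ for every strategy. Summing along any strategy, and using $\bar U_M(w)\le(w-c)^2+\varepsilon^2$, we obtain
$$\bar U_0(1)\le v(c)+C(1+|c|)\varepsilon.$$
Together with (5.2), this proves the estimate. The last statement follows from Lemma 3.2. □

## 6 Conclusion

For the asset-liability model (2.1) under Assumption 2.1, exponential dependence on the number of assets can be avoided at every fixed accuracy. It suffices to search portfolios of $O(1/\varepsilon)$ assets and to sample the embedding parameter on a uniform grid.

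Under ETH, no deterministic method improves the resulting exponent by more than logarithmic factors, even for two periods of a Black-Scholes market. In this worst-case sense, the need for global search observed in [8] belongs to the multi-asset problem itself. With diffusive returns and bounded coefficients, the need disappears once rebalancing is frequent relative to the required accuracy.

The hard instances use a tuned withdrawal, and we make no claim about typical calibrated markets. Our upper bounds do not cover transaction costs, or continuous solvency tests when $q>1$. Whether the exponent $O(1/\varepsilon)$ can be attained in those cases remains open.
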